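# Strongly universally consistent forecasting of stationary time series with a maximal oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stationary time series, we estimate the conditional expectation of the response at time zero given the infinite past, using the last $n$ observations. We construct an estimate that converges almost surely and in $L_1$ whenever the response is integrable. For a square integrable response we bound the expected supremum of its squared error over all $n\ge N$. The bound is twice the mean squared error of any rule from a countable dictionary, subject to limits on the memory and size of the rule, plus an explicit remainder. The factor two cannot be lowered. If the conditional expectation is a Hölder smooth function of finitely many bounded coordinates and the conditional variance is bounded, the estimate adaptively attains the minimax rate of regression with independent data. Neither mixing nor ergodicity is assumed.

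*AMS classification:* Primary 62G05; secondary 62G20, 62M20.

*Key words and phrases:* dependent data, static forecasting, strong consistency, oracle inequality, rate of convergence, calibration.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be a strictly stationary sequence with values in $\mathbb R^d\times\mathbb R$ and $\mathbf E|Y_0|<\infty$. The information available for predicting $Y_t$ is

$$Z_t=\big(X_t,(X_{t-1},Y_{t-1}),(X_{t-2},Y_{t-2}),\dots\big).$$

Static forecasting asks for estimates $\hat m_n$ of

$$m=\mathbf E\{Y_0\mid Z_0\}$$

that use only $X_0$ and $\mathcal D_{-n}^{-1}=\{(X_{-n},Y_{-n}),\dots,(X_{-1},Y_{-1})\}$. Convergence in mean is called weak consistency, and almost sure convergence is called strong consistency. If the time of the forecast moves forward instead, no estimate is strongly consistent for all ergodic sequences (Bailey (1976), Ryabko (1988)).

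Strongly consistent static estimates go back to Ornstein (1978), Algoet (1992) and Morvai, Yakowitz and Györfi (1996). Algoet (1999) treated responses with finite mean, as well as side information. Morvai and Weiss (2011), in the proof of their Theorem 1, obtained almost sure convergence with an error dominated in $L_p$ when the $p$-th moment is finite, $p>1$, and dominated in $L_1$ under an $L\log L$ condition. The drawback of these schemes is their demand for data. For a finite alphabet and positive entropy, the record needed by the scheme of Morvai, Yakowitz and Györfi grows like a tower of exponentials in the number of responses it averages (cf. Morvai, Yakowitz and Algoet (1997), Section I).

A second line of work gives up almost sure convergence in order to use the data better. Morvai, Yakowitz and Algoet (1997) constructed weakly consistent estimates and left their strong consistency open. Jones, Kohler and Walk (2011) combined localized least squares experts and averaged over sample sizes. Their main theorem states that

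$$\mathbf E|\hat m_n-m|^2\to0\quad(n\to\infty)\tag{1}$$

for all stationary and ergodic sequences with $\mathbf EY_0^2<\infty$; see also Felber et al. (2011). It gives no rate. By a similar averaging, Han, Jana and Wu (2021) obtained optimal rates in expected Kullback–Leibler loss for finite Markov chains without mixing conditions. Their bounds concern one sample size at a time.

In this paper we show that strong universal consistency and good rates can be had together. For $\mathbf EY_0^2<\infty$ we replace (1) by a finite-sample inequality

$$\mathbf E\Big\{\sup_{n\ge N}|\hat m_n-m|^2\Big\}\le 2\,\mathbf E|f(Z_0)-m|^2+\text{remainder}.$$

Here $f$ is any member of a countable dictionary that uses at most $N/8$ past observations and is bounded by $\log_2N-2$. The remainder is of order $N^{-1/2}$ in general, and of order $N^{-1}$ if $\mathbf E\{Y_0^2\mid Z_0\}$ is bounded, in both cases up to logarithmic factors and the complexity of $f$. We also prove that the factor 2 is optimal.

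The same estimate is strongly consistent for every integrable response and has the domination properties mentioned above. We do not claim the existence of estimates with these qualitative properties as new. What is new is the inequality and its optimal leading constant. We know of no earlier strongly universally consistent static estimate with an oracle inequality or with minimax rates. Our estimate differs from those cited, so their strong consistency is not decided here, and we make no claim of computational efficiency.

The main idea is to test each forecast against the running maximum and minimum of the forecasts made from shorter records. If clipping a new forecast at the old maximum does not reduce its risk, then updating the maximum does not increase the risk of the maximum. Hence the supremum of all later forecasts is itself almost as good a forecast as the first one.

This argument is related to the pathwise proof of Doob's inequality in Acciaio et al. (2013), and it uses several known tools. Passing a family of tests by forecasting a zero of their weighted sum comes from deterministic calibration and defensive forecasting (Kakade and Foster (2004), Vovk, Takemura and Shafer (2005)). Farina and Perdomo (2026) give a general form of this device, and Noarov and Roth (2026) a version with second-order bounds. Our step sizes are self-confident in the sense of Auer, Cesa-Bianchi and Gentile (2002). Our experts combine the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007) with the function $1+x+x^2/2$ of Catoni (2012). For related aggregation bounds under moment conditions, see Audibert (2009) and Moulin, Esposito and van der Hoeven (2025). The averaging over sample sizes is taken from Jones, Kohler and Walk (2011).

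Section 2 constructs the estimate. Section 3 contains two theorems and two corollaries, and Sections 4 and 5 prove the theorems.

## 2 Definition of the estimate

A *rule with memory $j$* is a measurable real function $g$ on the state space of $Z_0$ such that $g(Z_0)$ depends only on $X_0$ and $\mathcal D_{-j}^{-1}$. When no confusion can arise, we write $g$ for $g(Z_0)$. For $L>0$ and $j\in\mathbb Z$ put

$$T_L(y)=\min\{\max\{y,-L\},L\},\qquad C_j(y)=\min\{\max\{y,j\},j+1\}.$$

Fix a dictionary $\mathcal F=\{f_1,f_2,\dots\}$ of bounded rules with finite memory, where $f_1=0$. Fix weights $q_f>0$ with $\sum_{f\in\mathcal F}q_f\le1$. We require that

$$\mathcal F\text{ is dense in }L_1(\mu)\text{ for every probability measure }\mu\text{ on the state space of }Z_0.\tag{2}$$

By the Stone–Weierstrass theorem, (2) holds if $\mathcal F$ contains all polynomials with rational coefficients in the arctangents of finitely many coordinates.

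In addition, let $g_k$ be an arbitrary rule with memory $2^k$, for $k\in\mathbb N$. It may be zero, or it may be any existing estimate whose accuracy we wish to retain.

We first define the experts. Let $k\in\mathbb N$ and $b,l\in\{1,\dots,k\}$, and set $\eta=2^{-l}/(4b^2)$. Let $\mathcal F_{k,b}$ consist of all $f\in\mathcal F$ with memory $2^{k-1}$ and $\|f\|_\infty\le b$. Start from $w_{f,1}=q_f$ and, for $t=1,\dots,2^{k-1}$, put

$$\bar f_t=\frac{\sum_{f\in\mathcal F_{k,b}}w_{f,t}f(Z_t)}{\sum_{f\in\mathcal F_{k,b}}w_{f,t}},\qquad
w_{f,t+1}=w_{f,t}\Big(1+x_{f,t}+\frac{x_{f,t}^2}{2}-u_{f,t}\Big),$$

where

$$x_{f,t}=\eta\,(f(Z_t)-\bar f_t)(Y_t-\bar f_t),\qquad u_{f,t}=\frac\eta8\,(f(Z_t)-\bar f_t)^2 .$$

The weights stay positive because $u_{f,t}\le1/16$. We can write $\bar f_t=h_t(Z_t)$ with a rule $h_t$ that has memory $2^k$. The expert $h_{k,b,l}$ is the arithmetic mean of $h_1,\dots,h_{2^{k-1}}$.

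Let $\mathcal G_k$ consist of

- the $k^2$ experts $h_{k,b,l}$,
- the rules $T_k(f_i)$ with $i\le k$ for which $f_i$ has memory $2^k$,
- the rule $T_k(g_k)$.

All members of $\mathcal G_k$ have memory $2^k$ and values in $[-k,k]$, and $0\in\mathcal G_k$.

Next we define, recursively in $k$, rules $\bar m_{k,1},\dots,\bar m_{k,2^k}$ with memory $2^{k+1}$ and values in $[-k,k]$. Let $I_1,I_2,\dots$ be independent of each other and of the data, with $I_k$ uniform on $\{1,\dots,2^k\}$. The symbols $\mathbf E^*$ and $\mathbf P^*$ refer to these indices alone. Set

$$M_k=\bar m_{k,I_k},\qquad U_{l,k}=\max_{l\le i\le k}M_i,\qquad V_{l,k}=\min_{l\le i\le k}M_i .$$

Suppose that stages $1,\dots,k-1$ have been completed. The family $\Psi_k$ of *tests* consists of the following functions of a forecast $y$ and a past $z$, where $j$ ranges over $J_k=\{-k,\dots,k-1\}$:

$$\begin{aligned}
\psi(y,z)&=C_j(y)-C_j(g(z)), && g\in\mathcal G_k,\\
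\psi(y,z)&=\mathbf E^*\big(C_j(y)-C_j(U_{l,k-1}(z))\big)_+, && 1\le l<k,\\
\psi(y,z)&=-\mathbf E^*\big(C_j(V_{l,k-1}(z))-C_j(y)\big)_+, && 1\le l<k.
\end{aligned}\tag{3}$$

Counted with multiplicity, there are at most $8k^3$ tests. Each is bounded by 1 in absolute value, is continuous and nondecreasing in $y$, and satisfies $\psi(-k,z)\le0\le\psi(k,z)$.

We now make forecasts $\pi_t$ for $t=1,\dots,2^k$. Write $\psi_t=\psi(\pi_t,Z_t)$ and $e_t=\pi_t-T_{2^{k/2}}(Y_t)$, and let

$$S_{\psi,t}=\sum_{i=1}^t\psi_ie_i,\qquad
A_{\psi,t}=1+\frac14\sum_{i=1}^t\psi_i^2+\Big(\sum_{i=1}^t\psi_i^2e_i^2\Big)^{1/2},\qquad
\theta_{\psi,t}=C_0\Big(\frac{S_{\psi,t-1}}{A_{\psi,t-1}}\Big).$$

The forecast $\pi_t$ is the smallest $y\in[-k,k]$ with

$$\sum_{\psi\in\Psi_k}\theta_{\psi,t}\,\psi(y,Z_t)=0.\tag{4}$$

A solution exists by the intermediate value theorem. It is measurable because, for $y\in[-k,k]$, we have $\pi_t\le y$ exactly when the sum in (4) is nonnegative. The tests have memory $2^k$, so $\pi_t=\bar m_{k,t}(Z_t)$ for a rule $\bar m_{k,t}$ with memory $2^{k+1}$. This completes stage $k$.

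Finally, put $\hat m_n=0$ for $n<4$ and

$$\hat m_n=\frac1{2^k}\sum_{t=1}^{2^k}\bar m_{k,t}(Z_0)=\mathbf E^*M_k\qquad\text{for }2^{k+1}\le n<2^{k+2},\ k\in\mathbb N.\tag{5}$$

The estimate is a function of $X_0$ and $\mathcal D_{-n}^{-1}$. It is not randomized, since $\mathbf E^*$ in (3) and (5) is a finite average.

## 3 Main Results

We write $v=\mathbf E\{Y_0^2\mid Z_0\}$ and denote its $L_r$ norm by $\|v\|_r$. The condition $\|v\|_1<\infty$ is just square integrability of $Y_0$. The condition $\|v\|_\infty<\infty$ means that $m$ and the conditional variance are bounded.

**Theorem 1.** *Let $((X_t,Y_t))_{t\in\mathbb Z}$ be strictly stationary, and let $\hat m_n$ be defined by (5) with a dictionary satisfying (2).*

**a)** *If $\mathbf E|Y_0|<\infty$, then $\hat m_n\to m$ almost surely and in $L_1$.*

**b)** *If $p>1$ and $\mathbf E|Y_0|^p<\infty$, or if $p=1$ and $\mathbf E\{|Y_0|\ln^+|Y_0|\}<\infty$, then*

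$$\mathbf E\Big\{\sup_{n\ge N}|\hat m_n-m|^p\Big\}\to0\quad(N\to\infty).$$

**c)** *Let $1\le r\le\infty$ and assume $\sigma:=1+\|v\|_r<\infty$. Put $\rho=r/(r+1)$, with $\rho=1$ for $r=\infty$. Let $N\ge4$ and $K=\lfloor\log_2N\rfloor-1$. Then every $f\in\mathcal F$ with memory at most $N/8$ and $\|f\|_\infty\le K$ satisfies*

$$\mathbf E\Big\{\sup_{n\ge N}|\hat m_n-m|^2\Big\}\le2\,\mathbf E|f-m|^2+c\,(\|f\|_\infty^2+\sigma)\Big(\frac{\ln(e/q_f)}{N}\Big)^{\rho}+c\,\sigma^2\frac{(\ln N)^6}{N^\rho}.\tag{6}$$

*Moreover,*

$$\mathbf E\Big\{\sup_{n\ge N}|\hat m_n-m|^2\Big\}\le2\,\mathbf E|T_K(g_K)-m|^2+c\,\sigma^2\frac{(\ln N)^6}{N^\rho}.\tag{7}$$

*Here $c$ is an absolute constant. If the left-hand sides are replaced by $\mathbf E|\hat m_N-m|^2$, the factor 2 can be replaced by 1.*

The estimate does not depend on $p$, $r$ or $\sigma$. Part b) with $p=2$ contains (1), and part c) with $r=1$ needs no assumption beyond $\mathbf EY_0^2<\infty$. Inequality (7) converts the mean squared error of any given estimate, truncated and computed from $2^K>N/4$ observations, into a bound for all sample sizes $n\ge N$ at once. We do not claim that the remainder terms are optimal.

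The leading constant is optimal, even for independent data and $f=0$.

**Theorem 2.** *Let $\mathcal C$ be the class of independent and identically distributed sequences in which $X_0$ is uniform on $[0,1]^d$ and $Y_0$ takes finitely many values in $[-1,1]$. Let $\tilde m_n$ be any estimate based on $X_0$ and $\mathcal D_{-n}^{-1}$ that converges to $m$ in probability for every member of $\mathcal C$. Then for every $N\in\mathbb N$ and $\varepsilon>0$ there is a member of $\mathcal C$ with*

$$\mathbf E\,m^2\le\frac12+\varepsilon\qquad\text{and}\qquad\mathbf E\Big\{\sup_{n\ge N}|\tilde m_n-m|^2\Big\}\ge1-\varepsilon .$$

Thus no universally consistent estimate satisfies (6) with a factor below 2 and a remainder that vanishes uniformly over $\mathcal C$.

Our first application concerns smooth conditional expectations.

**Definition 1.** *Let $a,B,d^*\in\mathbb N$, $\nu\in\mathbb N_0$ and $\beta\in(\nu,\nu+1]$. The class $\mathcal H_\beta(a,B)$ consists of the functions $h$ on $[-a,a]^{d^*}$ whose partial derivatives of orders $0,\dots,\nu$ exist and are bounded by $B$ in absolute value, and whose partial derivatives of order $\nu$ satisfy*

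$$|\partial h(x)-\partial h(z)|\le B\min\{1,\|x-z\|\}^{\beta-\nu}.$$

**Corollary 1.** *There is one choice of dictionary and weights, satisfying (2), with the following property. Let the sequence be strictly stationary with $\sigma=1+\|v\|_r<\infty$. Suppose that $m=h(\zeta)$, where $\zeta$ is a vector of $d^*$ fixed coordinates of $Z_0$, $\zeta\in[-a,a]^{d^*}$ almost surely, and $h\in\mathcal H_\beta(a,B)$. Then for all $N\ge4$,*

$$\mathbf E\Big\{\sup_{n\ge N}|\hat m_n-m|^2\Big\}\le c'\,N^{-2\beta\rho/(2\beta+d^*\rho)},$$

*where $c'$ depends only on $\beta,a,B,r,\sigma$ and the positions of the coordinates.*

For bounded conditional variance we have $\rho=1$, and the rate is $N^{-2\beta/(2\beta+d^*)}$ with no logarithmic factor. By Stone (1982) this rate cannot be improved even for independent data and a single sample size. The estimate is given neither $\beta$ nor the relevant coordinates.

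**Proof.** As in Yang and Barron (1999), we aggregate over nets. Call a set *$l$-separated* if its elements are more than $1/l$ apart in supremum norm. By Kolmogorov and Tikhomirov (1961), there is $c_1=c_1(\beta,a,B,d^*)$ such that, for all $l\in\mathbb N$, every $l$-separated subset of $\mathcal H_\beta(a,B)$ has at most $\exp(c_1l^{d^*/\beta})$ elements (see also Theorem 2.7.1 in van der Vaart and Wellner (1996)).

Fix a tuple $\iota$ consisting of the coordinates and of $a,B,\nu$. For $l,s\in\mathbb N$, take the union of those classes $\mathcal H_\beta(a,B)$, $\beta\in(\nu,\nu+1]$, in which every $l$-separated set has at most $e^s$ elements. These classes are nested, so their union has the same property. Choose a maximal $l$-separated subset of the union. It approximates every member of the union to within $1/l$.

Extend its elements by zero outside the cube, regard them as rules, and give each the weight $c_\iota l^{-2}s^{-2}e^{-s}$. There are countably many tuples, so the constants $c_\iota>0$ can be chosen to make the total weight at most $1/2$. Add a dictionary satisfying (2) with the remaining weight.

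Now take $l=\lceil N^{\beta\rho/(2\beta+d^*\rho)}\rceil$ and $s=\lceil c_1l^{d^*/\beta}\rceil$. There is $f\in\mathcal F$ with

$$\|f\|_\infty\le B,\qquad|f-m|\le1/l\ \text{ a.s.},\qquad\ln(e/q_f)\le c_2\,l^{d^*/\beta}.$$

It is admissible in (6) once $N$ exceeds a threshold depending on $\iota$, and then (6) gives the assertion. Below that threshold use (6) with $f=0$. □

The second application is a finite-sample version of Ornstein's theorem.

**Corollary 2.** *There is one choice of dictionary and weights, satisfying (2), such that for every strictly stationary sequence with $Y_0\in\{0,1\}$, every $N\ge4$ and every integer $0\le j\le N/8$,*

$$\mathbf E\Big\{\sup_{n\ge N}|\hat m_n-m|^2\Big\}\le2\,\mathbf E\big|\mathbf P\{Y_0=1\mid Y_{-j},\dots,Y_{-1}\}-m\big|^2+c'\,\frac{2^j\ln N+(\ln N)^6}{N},$$

*where $c'$ is an absolute constant.*

**Proof.** For $j\ge0$ and $l\ge1$, include all functions of $(\mathbb 1_{\{Y_{-1}>0\}},\dots,\mathbb 1_{\{Y_{-j}>0\}})$ with values in $\{0,1/l,\dots,1\}$. Give each the weight $\frac18(j+1)^{-2}l^{-2}(l+1)^{-2^j}$, and add a dictionary satisfying (2).

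Let $m_j=\mathbf P\{Y_0=1\mid Y_{-j},\dots,Y_{-1}\}$ and take $l=N$. Some $f$ of the above form satisfies $|f-m_j|\le1/N$. By orthogonality,

$$\mathbf E|f-m|^2\le\mathbf E|m_j-m|^2+N^{-2}.$$

Now apply (6) with $r=\infty$. □

Both corollaries hold for one estimate if the two dictionaries are merged and their weights halved.

Corollary 2 also shows why a union bound is not enough. If $\mathbf E|m_j-m|^2$ is of order $1/j$, the bound is of order $1/\ln N$. This is not summable even along $N=2^k$.

## 4 Proof of Theorem 1

We need one lemma for the experts and one for the tests. Throughout, $\mathbf E$ includes the expectation over the indices $I_k$.

**Lemma 1.** *Let $\mathbf EY_0^2<\infty$, $b,l\in\{1,\dots,k\}$ and $\eta=2^{-l}/(4b^2)$. For every $f\in\mathcal F_{k,b}$,*

$$\mathbf E|h_{k,b,l}-m|^2\le\mathbf E|f-m|^2+\frac{4\ln(1/q_f)}{\eta\,2^k}+8b^2\,\mathbf E\Big(\eta(2b^2+2v)-\frac14\Big)_+ .$$

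**Proof.** Put $n=2^{k-1}$ and $y_{f,t}=x_{f,t}^2/2-u_{f,t}$. We have $1+x+x^2/2\ge1/2$ for all real $x$, so the update factor is at least $(1+x_{f,t}+x_{f,t}^2/2)(1-2u_{f,t})$. Furthermore,

$$\ln(1+x+x^2/2)\ge x-x^2/2\quad(x\in\mathbb R),\qquad\ln(1-2u)\ge-3u\quad(0\le u\le1/16).$$

The first inequality follows from $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ and from $1+x+x^2/2\ge e^x$ for $x<0$. Hence

$$\ln\frac{w_{f,t+1}}{w_{f,t}}\ge x_{f,t}-4u_{f,t}-y_{f,t}=\frac\eta2\big((\bar f_t-Y_t)^2-(f(Z_t)-Y_t)^2\big)-y_{f,t}.$$

Let $W_t=\sum_fw_{f,t}$. The definition of $\bar f_t$ gives $\sum_fw_{f,t}x_{f,t}=0$, and therefore

$$\ln\frac{W_{t+1}}{W_t}\le\sum_f\frac{w_{f,t}}{W_t}\,y_{f,t}.$$

The weights $w_{f,t}$ are functions of $Z_t$. For every $f\in\mathcal F_{k,b}$,

$$\mathbf E\{y_{f,t}\mid Z_t\}=\frac\eta2(f(Z_t)-\bar f_t)^2\Big(\eta\,\mathbf E\{(Y_t-\bar f_t)^2\mid Z_t\}-\frac14\Big)\le2\eta b^2\Big(\eta\big(2b^2+2\mathbf E\{Y_t^2\mid Z_t\}\big)-\frac14\Big)_+ .$$

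Denote the expectation of the right-hand side by $\xi$. Since $w_{f,n+1}\le W_{n+1}$ and $W_1\le1$, we obtain

$$\frac\eta2\sum_{t=1}^n\mathbf E\big\{(\bar f_t-Y_t)^2-(f(Z_t)-Y_t)^2\big\}\le\ln(1/q_f)+2n\xi .$$

By stationarity and orthogonality, the $t$-th summand equals $\mathbf E|h_t-m|^2-\mathbf E|f-m|^2$. Divide by $\eta n/2$ and apply Jensen's inequality. □

For $\psi\in\Psi_k$ define

$$\varepsilon_\psi=\Big(\mathbf E\Big\{2\psi(M_k,Z_0)\big(M_k-T_{2^{k/2}}(Y_0)\big)-\frac12\psi(M_k,Z_0)^2\Big\}\Big)_+,\qquad\varepsilon_k=\sum_{\psi\in\Psi_k}\varepsilon_\psi .$$

**Lemma 2.** *Let $\Lambda\ge0$. Put $s_t=2k^2+2\mathbf E\{T_{2^{k/2}}(Y_t)^2\mid Z_t\}$ and $\tau=\mathbf E\{s_0\mathbb 1_{\{s_0>\Lambda\}}\}$. Then*

$$\varepsilon_k\le8k^3\Big(\frac{1+5k\Lambda}{2^k}+7\sqrt{\frac{\tau}{2^k}}\Big).$$

**Proof.** Let $n=2^k$. Fix a test $\psi$, suppress it in the notation, and put $x_t=\psi_te_t$ and

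$$F_t=\max_{0\le\theta\le1}\big(2\theta S_t-\theta^2A_t\big).$$

Then $F_0=0$ and $F_n\ge\max\{0,2S_n-A_n\}$. The maximum defining $F_{t-1}$ is attained at $\theta_t$, so

$$2\theta S_{t-1}-\theta^2A_{t-1}\le F_{t-1}-A_{t-1}(\theta-\theta_t)^2\qquad(0\le\theta\le1).$$

As $A_t\ge A_{t-1}$, it follows that

$$F_t\le F_{t-1}+2\theta_tx_t+\gamma_t,\qquad\gamma_t=\min\{x_t^2/A_{t-1},\,2|x_t|\}.$$

By (4), the terms $2\theta_tx_t$ add up to zero over all tests. Hence

$$\sum_{\psi\in\Psi_k}F_{\psi,n}\le\sum_{\psi\in\Psi_k}\sum_{t=1}^n\gamma_{\psi,t}.\tag{8}$$

Return to a fixed test and let $H=\{t\le n:s_t>\Lambda\}$. The variables $\psi_t$, $A_{t-1}$ and $s_t$ are functions of $Z_t$, and $\mathbf E\{e_t^2\mid Z_t\}\le s_t$. Using $u\le\frac54\ln(1+u)$ for $0\le u\le\frac14$, we get

$$\mathbf E\sum_{t\notin H}\gamma_t\le\Lambda\,\mathbf E\sum_{t=1}^n\frac{\psi_t^2}{1+\frac14\sum_{i<t}\psi_i^2}\le5\Lambda\ln\Big(1+\frac n4\Big)\le4k\Lambda .$$

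Put $Q_t=\sum_{i\le t,\,i\in H}x_i^2$, so that $A_{t-1}\ge\sqrt{Q_{t-1}}$ and $\mathbf EQ_n\le n\tau$. For $t\in H$ with $x_t\ne0$,

$$\gamma_t\le\frac{3x_t^2}{A_{t-1}+|x_t|}\le\frac{3x_t^2}{\sqrt{Q_t}}\le6\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$

Consequently,

$$\mathbf E\sum_{t=1}^n\gamma_t\le4k\Lambda+6\sqrt{n\tau}.\tag{9}$$

The same splitting gives

$$\mathbf E\Big(\sum_tx_t^2\Big)^{1/2}\le\Big(\Lambda\,\mathbf E\sum_t\psi_t^2+n\tau\Big)^{1/2}\le\frac14\mathbf E\sum_t\psi_t^2+\Lambda+\sqrt{n\tau}.$$

By stationarity, the average of $\mathbf E\{2\psi_te_t-\psi_t^2/2\}$ over $t=1,\dots,n$ is the expectation in the definition of $\varepsilon_\psi$. So $F_n\ge\max\{0,2S_n-A_n\}$ yields

$$n\,\varepsilon_\psi\le\mathbf EF_n+1+\Lambda+\sqrt{n\tau}.$$

Sum over the tests and use (8) and (9). □

**Proof of Theorem 1.** *In the first step* we bound the error of the running maximum and minimum, assuming only $\mathbf E|Y_0|<\infty$. For $j\in\mathbb Z$ and $y\in[-\infty,\infty]$ let

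$$\Delta_j(y)=2\int_m^y(u-m)\,\mathbb 1_{[j,j+1)}(u)\,du .$$

This function is continuous, and

$$0\le\Delta_j(y)\le2\min\{|y-m|,\ |j|+1+|m|\},\qquad\sum_j\Delta_j(y)=(y-m)^2 .$$

For real $y,y'$ and $\delta=C_j(y)-C_j(y')$ we have

$$\Delta_j(y)-\Delta_j(y')=2\delta\,(C_j(y)-m)-\delta^2\le2\delta\,(y-m)-\delta^2 .\tag{10}$$

The inequality holds because $\delta>0$ implies $y\ge C_j(y)$, and $\delta<0$ implies $y\le C_j(y)$.

Fix $K\in\mathbb N$ and $g\in\mathcal G_K$, and define

$$\delta_{j,K}=C_j(M_K)-C_j(g),\qquad\delta_{j,k}=C_j(U_{K,k})-C_j(U_{K,k-1})\quad(k>K),$$

$$\Gamma_{j,k}=\mathbf E\big\{2\delta_{j,k}(M_k-m)-\delta_{j,k}^2\big\}.$$

Note that $\delta_{j,k}=0$ for $j\notin J_k$, and that $\delta_{j,k}\ne0$ implies $U_{K,k}=M_k$. Let $U_{K,\infty}=\sup_{k\ge K}M_k$. Summing (10) over $k$ and applying Fatou's lemma gives

$$\mathbf E\Delta_j(U_{K,\infty})\le\mathbf E\Delta_j(g)+\sum_{k\ge K}(\Gamma_{j,k})_+ .\tag{11}$$

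Let $j\in J_k$. The conditional expectation of $\delta_{j,k}$ given the data and $I_k$ is $\psi(M_k,Z_0)$, where $\psi$ is a test from the first line of (3) if $k=K$ and from the second line if $k>K$. Write $\varepsilon_{j,k}=\varepsilon_\psi$ for this test, so that $\sum_{j\in J_k}\varepsilon_{j,k}\le\varepsilon_k$. By Jensen's inequality,

$$\mathbf E\Big\{2\delta_{j,k}\big(M_k-T_{2^{k/2}}(Y_0)\big)-\frac12\delta_{j,k}^2\Big\}\le\varepsilon_{j,k}.$$

Put $R_k=\mathbf E\{(|Y_0|-2^{k/2})_+\mid Z_0\}$. Since $\delta_{j,k}$ depends only on $Z_0$ and the indices, we conclude that

$$\Gamma_{j,k}\le\varepsilon_{j,k}+\mathbf E\Big\{2|\delta_{j,k}|R_k-\frac12\delta_{j,k}^2\Big\}.\tag{12}$$

With the third line of (3), the same argument applies to $V_{K,k}$ and $V_{K,\infty}=\inf_{k\ge K}M_k$. Every estimate below for maxima therefore has a counterpart for minima.

*In the second step* we show that, under the assumptions of c), every $g\in\mathcal G_K$ satisfies

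$$\mathbf E\Big\{\sup_{n\ge N}|\hat m_n-m|^2\Big\}\le2\,\mathbf E|g-m|^2+c\,\sigma^2\frac{(\ln N)^6}{N^\rho}.\tag{13}$$

In this step and the next, $c$ denotes absolute constants. Note that $2^{K+1}\le N<2^{K+2}$.

In Lemma 2 we have $\|s_0\|_r\le2k^2\sigma$, and we choose $\Lambda=2k^2\sigma\,2^{k(1-\rho)}$. If $r=\infty$, then $\tau=0$. Otherwise $\tau\le\|s_0\|_r^r\Lambda^{1-r}$, which gives $2^{-k}\tau\le2k^2\sigma\,2^{-2k\rho}$. In both cases

$$\varepsilon_k\le c\,\sigma k^62^{-k\rho}.$$

We have $|\delta_{j,k}|\le1$, $R_k\le2^{-k/2}v$ and $1\le2\rho\le\min\{2,r\}$. Thus

$$\mathbf E\Big\{2|\delta_{j,k}|R_k-\frac12\delta_{j,k}^2\Big\}\le2\,\mathbf E\min\{R_k,R_k^2\}\le2\,\mathbf ER_k^{2\rho}\le2\sigma^22^{-k\rho}.$$

Summing (11) over $j$ and using (12) and $\rho\ge1/2$, we obtain

$$\mathbf E|U_{K,\infty}-m|^2\le\mathbf E|g-m|^2+c\,\sigma^2\sum_{k\ge K}k^62^{-k\rho}\le\mathbf E|g-m|^2+c\,\sigma^2\frac{(\ln N)^6}{N^\rho}.$$

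The same bound holds for $V_{K,\infty}$. By (5) and Jensen's inequality,

$$\sup_{n\ge N}|\hat m_n-m|^2\le\mathbf E^*\sup_{k\ge K}|M_k-m|^2\le\mathbf E^*\big\{|U_{K,\infty}-m|^2+|V_{K,\infty}-m|^2\big\}.$$

This proves (13), and (7) is a special case.

If we use (10) only for $k=K$, we get $\mathbf E|M_K-m|^2\le\mathbf E|g-m|^2+\sum_j(\Gamma_{j,K})_+$. This gives the version of (13) for $\hat m_N$ with factor 1.

*In the third step* we deduce (6). Let $f$ be as in c) and put

$$b=\max\{1,\lceil\|f\|_\infty\rceil\},\qquad\sigma_b=b^2+\|v\|_r,\qquad\kappa=\frac{\ln(e/q_f)}{2^K},\qquad\eta^*=\frac{\kappa^{1-\rho}}{8\sigma_b}.$$

Then $b\le K$ and $f\in\mathcal F_{K,b}$. There are three cases.

If $\kappa>1$, then $g=0$ satisfies $\mathbf E|g-m|^2\le\|v\|_r\le\sigma_b\kappa^\rho$.

If $\eta^*<2^{-K}/(4b^2)$, then $\kappa\ge2^{-K}$ implies $2^{K\rho}<2\sigma_b/b^2\le2\sigma$. So $g=0$ satisfies $\mathbf E|g-m|^2\le\sigma\le2\sigma^22^{-K\rho}$.

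Otherwise $2^{-K}/(4b^2)\le\eta^*\le1/(8b^2)$, and some $l\in\{1,\dots,K\}$ gives $\eta\in[\eta^*/2,\eta^*]$. The second term in Lemma 1 is then at most $64\sigma_b\kappa^\rho$. The third term vanishes if $r=\infty$. If $r<\infty$, the inequality $(x-1)_+\le x^r$ for $x\ge0$ bounds it by $2b^2(8\eta\sigma_b)^r\le2b^2\kappa^\rho$.

In every case,

$$\min_{g\in\mathcal G_K}\mathbf E|g-m|^2\le\mathbf E|f-m|^2+66\,\sigma_b\kappa^\rho+2\sigma^22^{-K\rho}.$$

Since $\sigma_b\le2(\|f\|_\infty^2+\sigma)$ and $2^K>N/4$, part c) follows from the second step.

*In the fourth step* we assume only $\mathbf E|Y_0|<\infty$ and show that $M_k\to m$ almost surely. From here on, constants may depend on the distribution and on $p$. Lemma 2 with $\Lambda=0$ and $\tau\le2k^2+2\cdot2^{k/2}\mathbf E|Y_0|$ gives

$$\varepsilon_k\le c\,k^42^{-k/4}.$$

Let $(\omega_j)_{j\in\mathbb Z}$ be nonnegative numbers of at most polynomial growth. Put $\omega(u)=\omega_{\lfloor u\rfloor}$ and $\Omega(y)=\int_{-y}^y\omega(u)\,du$, and suppose that

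$$\mathbf E\{|Y_0|\,\Omega(2|Y_0|)\}<\infty.\tag{14}$$

We have

$$\sum_{k\ge K}\sum_j\omega_j\,\mathbf E\{|\delta_{j,k}|R_k\}=\mathbf E\sum_{k\ge K}(|Y_0|-2^{k/2})_+\sum_j\omega_j|\delta_{j,k}| .$$

The inner sum on the right is the integral of $\omega$ over the interval between $g$ and $M_K$ if $k=K$, and over $[U_{K,k-1},U_{K,k}]$ if $k>K$. The latter intervals do not overlap. Only indices with $2^{k/2}<|Y_0|$ contribute. For these $k<2|Y_0|$, so all the intervals lie in $[-2|Y_0|,2|Y_0|]$. By (12), therefore,

$$\sum_{k\ge K}\sum_j\omega_j(\Gamma_{j,k})_+\le\alpha_K:=\sum_{k\ge K}\varepsilon_k\max_{j\in J_k}\omega_j+4\,\mathbf E\big\{|Y_0|\,\Omega(2|Y_0|)\,\mathbb 1_{\{|Y_0|>2^{K/2}\}}\big\}.\tag{15}$$

The numbers $\alpha_K$ are finite, do not depend on $g$, and tend to zero.

Now fix $j$ and take $\omega=\mathbb 1_{[j,j+1)}$, which satisfies (14). Each $f\in\mathcal F$ belongs to $\mathcal G_K$ for all large $K$, and $U_{K,\infty}$ decreases to $\limsup_kM_k$. By (11), (15) and Fatou's lemma,

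$$\mathbf E\Delta_j\big(\limsup_kM_k\big)\le\inf_{f\in\mathcal F}\mathbf E\Delta_j(f)\le2\inf_{f\in\mathcal F}\mathbf E|f-m|=0,$$

where the last equality is (2). This holds for all $j$, so $\limsup_kM_k=m$ almost surely. Likewise $\liminf_kM_k=m$ almost surely.

*In the fifth step* we prove a). Since $\hat m_n=\mathbf E^*M_k$, we must control large values of $M_k$. Fix $j\ge0$, and use (15) with $\omega=\mathbb 1_{[j,j+1)}$ and $g=0$.

For $k>K$ we have $\delta_{j,k}\ge0$ and $\delta_{j,k}M_k\ge0$, and $\sum_{k>K}\delta_{j,k}\le1$. The definition of $\Gamma_{j,k}$ gives

$$2\,\mathbf E\sum_{k>K}\delta_{j,k}M_k\le\alpha_K+2\,\mathbf E|m|+1<\infty .$$

If $U_{K,k-1}\le j$ and $M_k\ge j+1$, then $\delta_{j,k}=1$. Given the data, the $M_k$ are independent. So almost surely, for all $j\ge0$ and all $K$,

$$\mathbf P^*\{U_{K,\infty}\le j\}\sum_{k>K}\mathbf E^*\big\{M_k\mathbb 1_{\{M_k\ge j+1\}}\big\}\le\mathbf E^*\sum_{k>K}\delta_{j,k}M_k<\infty .$$

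By the fourth step and Fubini's theorem, for almost every realization of the data we have $M_k\to m$ with $\mathbf P^*$-probability one. For such a realization choose an integer $j>|m|$, and then $K$ with $\mathbf P^*\{U_{K,\infty}\le j\}>0$. Together with the counterpart for minima, this shows that

$$\mathbf E^*\big\{|M_k|\mathbb 1_{\{|M_k|\ge j+1\}}\big\}\to0\quad(k\to\infty).$$

Bounded convergence, applied to $T_{j+1}(M_k)$, now gives $\mathbf E^*|M_k-m|\to0$. Hence $\hat m_n\to m$ almost surely.

For convergence in $L_1$ we use the term $k=K$, again with fixed $j\ge0$ and $g=0$. Here

$$\mathbb 1_{\{M_K\ge j+1\}}\le\delta_{j,K}\le\mathbb 1_{\{M_K>j\}}\qquad\text{and}\qquad\Gamma_{j,K}\le\alpha_K\to0 .$$

Since $M_K\to m$ almost surely, it follows that

$$\limsup_{K\to\infty}\mathbf E\big\{M_K\mathbb 1_{\{M_K\ge j+1\}}\big\}\le\mathbf E\big\{(|m|+1)\mathbb 1_{\{m\ge j\}}\big\}.$$

The right-hand side tends to zero as $j\to\infty$, and the negative tail is treated in the same way. Each $M_K$ is bounded, so the sequence $(M_K)$ is uniformly integrable. Thus $\mathbf E|M_K-m|\to0$, and Jensen's inequality completes the proof of a).

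*In the sixth step* we prove b). Take $\omega_j=(1+|j|)^{p-2}$. Then $y\,\Omega(2y)$ is at most $c(1+y^p)$ if $p>1$, and at most $c(1+y\ln^+y)$ if $p=1$. So (14) holds.

Put $\Delta=\sum_j\omega_j\Delta_j$. We have $\Delta(0)\le2|m|\,\Omega(|m|)$, which is integrable by the same bounds and Jensen's inequality. Now (11) and (15), with $K=1$ and $g=0$, give $\mathbf E\Delta(U_{1,\infty})<\infty$. Likewise $\mathbf E\Delta(V_{1,\infty})<\infty$.

If $|y|\ge4|m|+4$, restrict the integral defining $\Delta(y)$ to the interval between $y/2$ and $y$. There $|u-m|\ge|y|/4$, so $\Delta(y)\ge c|y|^p$ with some $c>0$. Hence, with another constant,

$$|y|^p\le c\,\big(\Delta(y)+1+|m|^p\big)\qquad\text{for all }y\in[-\infty,\infty].$$

Consequently $\mathbf E\sup_k|M_k|^p<\infty$, and by Jensen's inequality $\mathbf E\sup_n|\hat m_n|^p<\infty$. Part b) follows from a) by dominated convergence. □

## 5 Proof of Theorem 2

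We force the estimate to pass near the successive values of a martingale. Hiding structure at ever finer scales is a familiar method for negative results of this kind (cf. Bailey (1976), Ryabko (1988)). Let $0<\varepsilon<1/2$.

*In the first step* we choose the martingale. Let $\xi_1,\xi_2,\dots$ be independent uniform signs and $S_j=\xi_1+\dots+\xi_j$, with $S_0=0$. Fix an integer $s\ge1/\varepsilon$. Let $\tau$ be the first time at which the maximum and the minimum of the walk differ by $s$.

By the formula for the duration of the gambler's ruin, increasing this difference from $i$ to $i+1$ takes expected time $i+1$. Hence $\mathbf E\tau=s(s+1)/2$. Choose $J$ with $\mathbf P\{\tau>J\}\le\varepsilon$, and put

$$\mu_j=\mu_j(\xi_1,\dots,\xi_j)=S_{\min\{j,\tau\}}/s\qquad(0\le j\le J).$$

This is a martingale with values in $[-1,1]$, and

$$\mathbf E\mu_J^2\le\frac{\mathbf E\tau}{s^2}\le\frac12+\varepsilon,\qquad\max_{0\le j\le J}|\mu_j-\mu_J|=1\ \text{ on }\{\tau\le J\}.\tag{16}$$

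The last equality holds because at time $\tau$ the walk is at one end of its range.

*In the second step* we define a sequence of distributions. Let $\phi_l(x)$ be the $l$-th Rademacher function of the first coordinate of $x\in[0,1]^d$. Given $l_1<\dots<l_j$, let $\mathbf P_j\in\mathcal C$ be the law of independent copies of $(X,Y)$, where $X$ is uniform and independent of the signs, and

$$Y=\mu_J\big(\phi_{l_1}(X),\dots,\phi_{l_j}(X),\xi_{j+1},\dots,\xi_J\big).$$

Under $\mathbf P_j$, the conditional expectation $m$ equals

$$m^{(j)}=\mu_j\big(\phi_{l_1}(X_0),\dots,\phi_{l_j}(X_0)\big).$$

We claim that every event $E$ determined by $X_0$ and $\mathcal D_{-n}^{-1}$ satisfies

$$\mathbf P_{j+1}(E)\to\mathbf P_j(E)\qquad(l_{j+1}\to\infty).\tag{17}$$

For $a\in\{-1,1\}^n$, let $h_a(x)$ be the probability of $E$ when the covariates are $x=(x_{-n},\dots,x_0)$ and the $(j+1)$-th argument of $\mu_J$ at time $-t$ is set to $a_t$. This function does not depend on $l=l_{j+1}$, and

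$$\mathbf P_j(E)=2^{-n}\sum_a\int h_a(x)\,dx,\qquad\mathbf P_{j+1}(E)=2^{-n}\sum_a\int h_a(x)\prod_{t=1}^n\big(1+a_t\phi_l(x_{-t})\big)\,dx .$$

Expand the product. For each nonempty $G\subseteq\{1,\dots,n\}$, the functions $\prod_{t\in G}\phi_l(x_{-t})$, $l\in\mathbb N$, are orthonormal. By Bessel's inequality their integrals against $h_a$ tend to zero. This proves (17).

*In the third step* we choose the indices. Suppose that $l_1,\dots,l_j$ have been fixed. By consistency under $\mathbf P_j$, there is $n_j\ge N$ such that

$$E_j=\{|\tilde m_{n_j}-m^{(j)}|>\varepsilon\}$$

has $\mathbf P_j$-probability less than $\varepsilon/(J+1)$. If $j<J$, we use (17) to choose $l_{j+1}$ so large that the strict inequalities for $E_0,\dots,E_j$ remain true under $\mathbf P_{j+1}$. Starting from $j=0$, we arrive at

$$\mathbf P_J(E_0\cup\dots\cup E_J)<\varepsilon .$$

Under $\mathbf P_J$ we have $m=m^{(J)}$, and $(m^{(0)},\dots,m^{(J)})$ has the same law as $(\mu_0,\dots,\mu_J)$. By (16), $\mathbf Em^2\le1/2+\varepsilon$, and with probability at least $1-2\varepsilon$,

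$$\sup_{n\ge N}|\tilde m_n-m|\ge\max_{0\le j\le J}|m^{(j)}-m^{(J)}|-\varepsilon=1-\varepsilon .$$

The expected squared supremum is therefore at least $(1-2\varepsilon)(1-\varepsilon)^2\ge1-4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ gives the assertion. □
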